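# One Audited Pull Makes Honesty Safe: Optimal Regret in Every Equilibrium of Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-Armed Bandits, Multi-Agent Learning, Mechanism Design, Price of Anarchy

## Summary

When $M$ agents pool their bandit data, each can cut his regret by a factor of $\sqrt M$. Existing mechanisms for self-interested agents make honest participation *one* equilibrium. They give an honest agent no collaborative guarantee when the others misbehave. We show that a single arm pull by the principal, made after all play has ended, is enough to provide such a guarantee. An honest agent's expected regret plus penalty then stays at the optimal cooperative rate even if all other agents conspire against him. It follows that every equilibrium has near-optimal social regret.

## Contribution(s)

1. We give a prior-free, budget-balanced mechanism for linear bandits in which honesty guarantees an expected cost of $\tilde O(d\sqrt{T/M}+d)$, whatever the other agents do.
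   **Context:** Krishnamurthy et al. (2026) obtain this rate when all agents are honest, all have the same action sets, and misreports are limited to constant shifts. We need none of these conditions, but we add the audit.
2. Every equilibrium has near-optimal social regret, including under collusion and rivalry.
   **Context:** The mechanisms of Krishnamurthy et al. (2026) and Barnea et al. (2026) also have inefficient equilibria.
3. Without the audit, both results are impossible. We also determine how large the penalties must be.
   **Context:** The bounds on penalty size match up to logarithmic factors in dimension one, over the range given in Section 4.

## Abstract

We study $M$ strategic agents who face a $d$-dimensional linear bandit for $T$ steps. Their action sets are arbitrary and private, their actions and rewards are hidden, and they may fabricate reports and collude. We construct a mechanism whose penalties always sum to zero and whose only trusted information is one noisy reward, drawn after play ends. An agent who follows our protocol has expected regret plus penalty
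$$O\Big(d\sqrt{T\log(MT)/M}+d\log(MT)\Big)$$
on every instance and against every behaviour of the other $M-1$ agents. For $T\ge M$ and $MT\ge d^2$, this is optimal up to logarithmic factors even among altruists. The same bound therefore holds for average regret in every Bayes–Nash or coarse correlated equilibrium, under every prior.

Without an audit, no budget-balanced mechanism can guarantee $\sqrt T/8$, even with unbounded penalties. With $n$ audit pulls, a guarantee $G\le\sqrt T/8$ requires penalties of order $T^{3/2}/(G\sqrt n)$. For fixed $d$ and $n\le T$, our penalties under honest play have this order, up to logarithmic factors.

## 1 Introduction

Exploration in a shared bandit problem is a public good. If $M$ agents explore together, the regret of each falls from $\tilde O(d\sqrt T)$ to $\tilde O(d\sqrt{T/M})$ (Wang et al., 2020). Each would nevertheless prefer that the others do the exploring (Bolton & Harris, 1999; Jung et al., 2020).

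Krishnamurthy et al. (2026) asked whether a principal who sees neither actions nor rewards can prevent this free-riding with monetary penalties. Their mechanism, MonPen, compares each agent's estimate with those of his peers. Honesty is a Nash equilibrium when agents can deviate only by under-exploring or by adding a constant bias.

Peer comparison has two weaknesses, both of which they point out.

- **Honesty is unsafe.** If one agent biases his report, the honest agents have infinite expected penalty.
- **Bad equilibria remain.** All agents may adopt the same bias. If reports are unrestricted, they may even all report the zero vector, receive the lowest possible penalty, and learn alone.

Robust aggregation does not close the gap. When a fraction $\alpha$ of the agents lie, the rest must suffer regret $\Omega(\alpha\sqrt T)$ (Mitra et al., 2022). For constant $\alpha$, the whole factor of $\sqrt M$ is lost.

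> **Research Question.** *Can a mechanism give the full benefit of collaboration to each agent who is honest, regardless of what the other agents do?*

We show that it can. The principal makes no attempt to detect lies. She *insures* each agent against errors in the shared estimate. An honest report acts as a bet that pays off when this estimate is wrong, and the agent explores just enough for his expected winnings to cover his regret. The total winnings are small for every sequence of reports. All bets are affine in the unknown parameter, so one noisy observation settles them without bias.

### 1.1 Our contributions

We design **InsHon** (Insured Honest protocol) for the agents and **AudPen** (Audited Penalty protocol) for the principal.

**A. Honesty is safe.** An agent who follows InsHon has expected cost $\tilde O(d\sqrt{T/M}+d)$, even against opponents who know the true parameter and coordinate (Theorem 1). Honest play needs only $O(d\log(MT))$ communication events.

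**B. Every equilibrium is near-optimal.** This holds for all priors, for worst-case preferences, for coalitions, and for agents who gain from their rivals' regret (Theorem 2).

**C. The audit is necessary and the stakes are optimal.** With no audit pull, the best guarantee is $\Omega(\sqrt T)$, as for a lone learner. With $n\ge1$ pulls, we determine the trade-off between the guarantee and the size of the penalties (Theorems 3 and 4).

**D. Extensions.** The method extends to general reward classes when agents take turns. With public action sets and a known finite prior, one pull also makes honesty an exact equilibrium that no coalition can improve on (Appendix F).

### 1.2 Related Work

**Strategic and adversarial agents.** The closest work is Krishnamurthy et al. (2026). They leave open richer manipulations, unequal action sets, prior knowledge and competition, all of which our model allows. Barnea et al. (2026) sustain collaboration as an equilibrium without money, assuming that actions and rewards are verifiable. Wei et al. (2023) pay agents for their communication costs. Chen et al. (2023) and Dorner et al. (2023) obtain truthful equilibria in mean estimation by peer comparison. Mitra et al. (2022) tolerate an adversarial minority.

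*Table 1: Guarantees for collaborative bandits.*

| Work | Arbitrary false reports? | Cooperative rate when others misbehave? | Cooperative rate in every equilibrium? | Instruments |
|---|---|---|---|---|
| Mitra et al. (2022) | ✓ | Up to $O(\sqrt M)$ liars | Not applicable | Robust estimation |
| Krishnamurthy et al. (2026) | ✗ | ✗ | ✗ | Money |
| Barnea et al. (2026) | ✗ | ✗ | ✗ | Verifiable data |
| This work | ✓ | ✓ (regret plus penalty) | ✓ | Money and one pull |

**Guaranteed utilities.** Obtaining efficient equilibria from individual guarantees is an idea of Csóka (2006) and Csóka et al. (2024); see also Athey & Segal (2013). Those mechanisms evaluate reports against a known or reported probabilistic model. In our problem all rewards depend on a common unknown parameter, and the principal knows neither a prior nor the action sets. Uninformative equilibria, and the use of spot checks against them, are familiar from peer prediction (Jurca & Faltings, 2009; Gao et al., 2016).

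**Techniques.** We use four existing tools:

- payment for improvements in a shared predictor (Hanson, 2003; Abernethy & Frongillo, 2011);
- bounds on regret in terms of squared prediction error (Abe & Long, 1999; Foster & Rakhlin, 2020), in the log-determinant form of Foster et al. (2020);
- down-weighting of uncertain actions (He et al., 2022);
- distributed counting (Cormode et al., 2011).

Our main new step is to pay out the squared-error term of the regret bound as insurance. We construct such a payment that withstands simultaneous false reports and can be settled by one pull.

## 2 Setting & Preliminaries

**Multi-agent linear bandit setting.** There are $M\ge2$ agents and an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$. At step $t\in[T]$, agent $a$ privately sees a nonempty compact subset $\mathcal X_{a,t}$ of the unit ball. These sets are fixed in advance and are otherwise arbitrary.

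Playing $x$ returns a fresh draw from a distribution that depends only on $x$, with mean $\langle\theta^*,x\rangle$ and variance at most $1$. The parameter, action sets and reward distributions together form an *instance*. The regret of agent $a$ is
$$R_a=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_{a,t}}\langle\theta^*,x\rangle-\langle\theta^*,x_{a,t}\rangle\Big),\tag{1}$$
and the *social regret* is $\sum_aR_a$. We write $\|v\|_A^2=v^\top Av$ and
$$D=d\ln(1+MT/d).$$

**Agent-principal contract.** The principal commits to a mechanism. During play she sees only messages. Afterwards she makes $n$ *audit pulls* of actions in the unit ball and levies penalties $P_a$, which may be negative. The *cost* of agent $a$ is $R_a+P_a$. A mechanism is *budget-balanced* if $\sum_aP_a=0$ for every outcome.

**Strategic agents.** An agent is *honest* if he follows the prescribed protocol. The others may choose actions and messages by any joint randomized rule. They may know the instance and observe everything that has happened, with one exception: an honest agent's rewards stay hidden until the communication event in which he reports them is over. In particular, the reports within one event are sealed.

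### 2.1 Framework

**Algorithm 1: Interaction framework**

1. At each step, every agent plays an action and observes his reward.
2. After each step, the agents and the principal may exchange messages.
3. After step $T$ and the last report, the principal makes her audit pulls and levies the penalties.

**Definition 1 (Safety).** A mechanism and an agent protocol are *$G$-safe* if every honest agent $a$ satisfies
$$\mathbb E[\max(P_a,0)]<\infty\qquad\text{and}\qquad\mathbb E[R_a+P_a]\le G,$$
on every instance and for every behaviour of the other agents.

**Definition 2 (Stake).** The *stake* on an instance is $\sigma=\big(\frac1M\sum_a\mathbb E P_a^2\big)^{1/2}$, evaluated when all agents are honest.

## 3 Our Mechanism and Algorithm

Both protocols use a parameter $\eta>0$. Time is divided into epochs $k=1,\dots,K$, each ending with a communication event. During epoch $k$, an estimate $p_{k-1}$ and a design matrix $V_{k-1}$ are public. Initially $p_0=0$ and $V_0=I$.

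### 3.1 Agent Protocol

For an action set $\mathcal X$ and an estimate $p$, let $q(\mathcal X,p)$ be a distribution on $\mathcal X$ that maximizes
$$\mathbb E_{x\sim q}\langle p,x\rangle+\eta^{-1}\ln\det\operatorname{Cov}_q(x).\tag{2}$$
The determinant is taken on the span of $\mathcal X-\mathcal X$. If $\mathcal X$ is a single point, $q$ is the point mass.

**Algorithm 2: InsHon, during epoch $k$**

1. Set $A=0$, $B=0$, $p=p_{k-1}$ and $V=V_{k-1}$.
2. At each step $t$ of the epoch:
   - If $\max_{x\in\mathcal X_{a,t}}\|x\|^2_{V^{-1}}>1/M$, play a maximizer $x$ and set $w=1/(M\|x\|^2_{V^{-1}})$. Call this a *scouting step*.
   - Otherwise play $x\sim q(\mathcal X_{a,t},p)$ and set $w=1$.
   - Observe the reward $y$. Add $wxx^\top$ to $A$ and $wyx$ to $B$.
   - If $\lfloor M\operatorname{tr}(V^{-1}A)\rfloor$ has increased, send the principal a one-bit *ping*.
3. When the epoch ends, report $(A,B)$.

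Within an epoch, an honest agent's actions and pings do not depend on that epoch's rewards.

### 3.2 Principal Protocol

**Algorithm 3: AudPen**

1. For $k=1,2,\dots$, until step $T$ has been played:
   - Broadcast $(p_{k-1},V_{k-1})$, and accept at most one ping per agent per step.
   - End the epoch after the first step at which its ping count is at least $M$, or after step $T$. Let $T_k$ be its length and $m_{a,k}$ the number of pings from agent $a$.
   - Collect reports $(A_{a,k},B_{a,k})$. A report is *valid* if $A_{a,k}\succeq0$, $\operatorname{tr}A_{a,k}\le T_k$, and its *leverage* $\lambda_{a,k}=\operatorname{tr}(V_{k-1}^{-1}A_{a,k})$ is at most $(m_{a,k}+1)/M$. Replace invalid or missing reports by $(0,0)$.
   - Update
$$V_k=V_{k-1}+\sum_aA_{a,k},\qquad p_k=V_k^{-1}\sum_{j\le k}\sum_aB_{a,j}.\tag{3}$$
2. Draw $i\in[d]$ uniformly, pull the basis vector $e_i$, and observe $y$. Set $\tilde\theta=d\,y\,e_i$.
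3. Levy the penalties in Equation (6).

With $n$ audit pulls, $\tilde\theta$ is the average of $n$ independent copies. Safety uses only that $\tilde\theta$ is unbiased and has finite variance, so any known spanning set of actions can replace the basis.

**Credits and penalties.** Let $A_a$, $B_a$ and $\Lambda_a$ be the sums over epochs of $A_{a,k}$, $B_{a,k}$ and $\lambda_{a,k}$. Up to an additive constant, the squared loss of $\theta$ on a report is
$$\ell_{a,k}(\theta)=\|\theta\|^2_{A_{a,k}}-2\langle B_{a,k},\theta\rangle.\tag{4}$$
The *credit* of agent $a$ is the function
$$Q_a(\theta)=\eta\sum_{k=1}^K\Big[\ell_{a,k}(p_k)-\ell_{a,k}(\theta)+\tfrac13\|p_k-p_{k-1}\|^2_{A_{a,k}}\Big]+\eta\|\theta-p_K\|^2_{A_a}+2(\eta+M)\Lambda_a.\tag{5}$$
Each agent receives his own credit and pays an equal share of the total:
$$P_a=\frac1M\sum_{b}Q_b(\tilde\theta)-Q_a(\tilde\theta).\tag{6}$$

The terms of (5) have separate roles.

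- The loss difference pays for error in the updated estimate.
- The movement term pays for having acted on the older estimate.
- The term $\eta\|\theta-p_K\|^2_{A_a}$ cancels the part that is quadratic in $\theta$, so **$Q_a$ is affine**.
- The leverage term pays for scouting, and for the effect of the agent's own noise on $p_k$.

## 4 Results and Discussion

**Theorem 1 (Honesty is safe).** *For every $\eta>0$ and $n\ge1$, AudPen is budget-balanced, and the pair AudPen–InsHon is $G(\eta)$-safe with*
$$G(\eta)=\frac{dT}{\eta}+\frac{\eta(1+5D)}{M}+5D.$$
*In particular, one audit pull and $\eta^*=\sqrt{dTM/(1+5D)}$ give the guarantee*
$$G^*=2\sqrt{\frac{dT(1+5D)}{M}}+5D.$$
*If all agents are honest, there are at most $1+1.5D$ communication events, each exchanging $O(Md^2)$ numbers.*

For $MT\ge d^2$, a single learner who controls all $MT$ pulls has worst-case regret $\Omega(d\sqrt{MT})$ (Lattimore & Szepesvári, 2020, Theorem 24.2). Every budget-balanced $G$-safe pair therefore has $G=\Omega(d\sqrt{T/M})$. When also $T\ge M$, Theorem 1 matches this up to logarithmic factors.

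There is no conflict with the lower bound of Mitra et al. (2022). Liars can still raise an honest agent's regret, but in expectation they pay for the increase.

**Theorem 2 (All equilibria).** *Let the principal follow AudPen with $\eta=\eta^*$. Let the instance and any initial private signals be drawn from an arbitrary common prior, which the principal need not know.*

1. *In every $\varepsilon$-Bayes–Nash or $\varepsilon$-coarse correlated equilibrium, each agent's expected cost is at most $G^*+\varepsilon$, and the expected social regret is at most $M(G^*+\varepsilon)$.*
2. *If agents instead minimize their worst-case expected cost over instances, every $\varepsilon$-Nash equilibrium satisfies these bounds on every instance.*
3. *The social regret bound in part 1 also holds if the agents are partitioned into coalitions, each acting as one player who minimizes its members' average cost.*
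4. *Suppose agent $a$ minimizes the expectation of $R_a+P_a-\sum_{b\ne a}\gamma_{ab}R_b$, where $\gamma_{ab}\ge0$ and $\sum_{a\ne b}\gamma_{ab}\le\gamma<1$ for every $b$. Then every equilibrium as in part 1 has expected social regret at most $M(G^*+\varepsilon)/(1-\gamma)$.*

These conclusions do not rest on equilibria failing to exist. Suppose there are finitely many possible instances, signals, actions and reward values. The principal may then accept only the finitely many reports that InsHon could produce from the current public state. Theorems 1 and 2 are unaffected, and the resulting finite game has an equilibrium.

We next show that neither the audit nor large penalties can be avoided.

**Theorem 3 (Lower bounds).** *Let $d=1$, let every action set be $\{-1,1\}$, and let the noise be $\mathcal N(0,1)$. Consider any budget-balanced mechanism with $n$ audit pulls, any agent protocol, and any $0<G\le\sqrt T/8$.*

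1. *If $n=0$, the pair is not $G$-safe.*
2. *Suppose $n=0$ and the mechanism has bounded penalties and finitely many message histories. Under the uniform prior on $\{\pm1/(2\sqrt T)\}$, some Bayes–Nash equilibrium gives every agent expected regret at least $\sqrt T/4$.*
3. *If $n\ge1$, the pair is $G$-safe, and $|P_a|\le L$ always, then $L\ge T^{3/2}/(16G\sqrt n)$.*
4. *If $1\le n\le T$ and the pair is $G$-safe with $G\le\sqrt T/(8M^{1/4})$, then its stake at $\theta^*=0$ is at least $T^{3/2}/(17G\sqrt n)$.*

Part 2 is the familiar babbling equilibrium. Part 4 says that large payments must occur even when everyone is honest.

**Theorem 4 (Stake of our mechanism).** *With $\mathcal N(0,1)$ noise and $n$ audit pulls, the stake of AudPen–InsHon on every instance is*
$$O\Big(\eta\sqrt{d(1+D)T/n}+\eta(1+D)^2+\sqrt{TD}\Big).$$

Fix $d$, let $n\le T$, and take a target $G\in[2G^*,\sqrt T]$. The choice $\eta=2dT/G$ is at most $\eta^*$, so $G(\eta)\le G/2+G^*\le G$. Its stake is
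$$\tilde O\big(T^{3/2}/(G\sqrt n)\big),$$
which matches part 4 of Theorem 3 wherever both apply. By comparison, the penalty of MonPen has infinite variance under honest play.

### 4.1 Proof sketches

**Theorem 1.** Distribution (2) bounds an agent's regret by $dT/\eta$ plus $\eta/4$ times the squared error of the public estimate on his own actions. His expected credit covers this error and his scouting steps, however the estimate was produced. The sum of all credits telescopes, by the recursion for ridge regression, to at most $\eta+5(\eta+M)D$. This last step is purely algebraic, so it also holds for fabricated reports.

**Theorem 2.** Every agent can secure $G^*$ by turning honest, and the penalties cancel in the sum of costs.

**Theorem 3.** Let each agent's data look as if drawn from $+\Delta$ or $-\Delta$, independently at random. An honest agent then has regret of order $\Delta T$ and must be compensated. By budget balance, compensation can come only from agreement between his data and the audit. That agreement has strength at most $\sqrt{Tn}\,\Delta^2$.

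**Theorem 4.** Under honest play, $Q_a$ has slope $\tilde O(\eta\sqrt T)$ for fixed $d$. The audit error is of order $1/\sqrt n$.

## 5 Conclusion

One trusted observation changes what a principal can promise in a collaborative bandit. Without it, an honest agent's worst-case cost is of the same order as learning alone. With it, he can secure the cooperative rate by his own conduct, and every equilibrium inherits that rate. The main remaining question is the best guarantee when every agent, including a dishonest one, has a hard limit on liability. Part 3 of Theorem 3 gives a lower bound for that problem.

# Supplementary Materials

## A Technical Lemmas

The first lemma is a form of the log-determinant inequality of Foster et al. (2020). We include its proof.

**Lemma 1.** *For every nonempty compact $\mathcal X\subset\mathbb R^d$ and all $p,\theta\in\mathbb R^d$, the distribution $q=q(\mathcal X,p)$ satisfies*
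$$\max_{z\in\mathcal X}\langle\theta,z\rangle-\mathbb E_q\langle\theta,x\rangle\le\frac d\eta+\frac\eta4\,\mathbb E_q\langle\theta-p,x\rangle^2 .$$

*Proof.* The claim is trivial for a single point. Otherwise let $r\in[d]$ be the dimension of the span of $\mathcal X-\mathcal X$. The attainable mean–covariance pairs form a compact set, and some attainable covariance is nonsingular on this span. So (2) has a maximizer, with mean $\bar x$ and nonsingular covariance $\Sigma$.

Fix $z\in\mathcal X$ and put $v=z-\bar x$. The mixture $(1-s)q+s\delta_z$ has mean $\bar x+sv$ and covariance $(1-s)\Sigma+s(1-s)vv^\top$. The derivative of (2) at $s=0$ is nonpositive, which gives
$$\langle p,v\rangle\le\eta^{-1}\big(r-\|v\|^2_{\Sigma^{-1}}\big).$$
By the Cauchy–Schwarz and AM–GM inequalities,
$$\langle\theta-p,v\rangle\le\eta^{-1}\|v\|^2_{\Sigma^{-1}}+\tfrac\eta4\operatorname{Var}_q\langle\theta-p,x\rangle.$$
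Add the two inequalities and bound the variance by the second moment. ∎

**Lemma 2** (Abbasi-Yadkori et al., 2011, Theorem 2)**.** *Let $y_j=\langle\theta^*,z_j\rangle+\xi_j$, where $\|\theta^*\|\le1$, the vectors $z_j$ are predictable, and the $\xi_j$ are conditionally $1$-sub-Gaussian. Put $W_j=I+\sum_{i\le j}z_iz_i^\top$ and $\hat\theta_j=W_j^{-1}\sum_{i\le j}y_iz_i$. With probability at least $1-\delta$, for all $j$,*
$$\|\hat\theta_j-\theta^*\|_{W_j}\le1+\sqrt{\ln\det W_j+2\ln(1/\delta)}.$$

## B Proof of Theorem 1

**Proof outline.** Lemmas 3 and 4 bound the total credit for arbitrary messages. Lemma 5 shows that an honest agent's credit covers his regret.

**Lemma 3 (Leverage).** *For all messages, $\sum_a\lambda_{a,k}\le3$ and $\sum_aA_{a,k}\preceq3V_{k-1}$ for every $k$, and $\sum_a\Lambda_a\le2.5D$. Honest reports are valid. If all agents are honest, then $K\le1+1.5D$.*

*Proof.* An epoch has at most $M-1$ pings before its last step and at most $M$ in that step. Hence $u_k:=\sum_a\lambda_{a,k}\le(2M-1+M)/M<3$.

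The positive semidefinite matrix $V_{k-1}^{-1/2}(\sum_aA_{a,k})V_{k-1}^{-1/2}$ has trace $u_k$. This gives $\sum_aA_{a,k}\preceq3V_{k-1}$ and $\det V_k\ge(1+u_k)\det V_{k-1}$. Validity gives $\operatorname{tr}V_K\le d+MT$, so by AM–GM,
$$\sum_k\ln(1+u_k)\le\ln\det V_K\le D.$$
Since $u\le2.5\ln(1+u)$ on $[0,3]$, we obtain $\sum_a\Lambda_a=\sum_ku_k\le2.5D$.

For an honest agent, $w\le1$, so $\operatorname{tr}A_{a,k}\le T_k$. Each step raises $M\operatorname{tr}(V^{-1}A)$ by at most $1$. Thus $m_{a,k}=\lfloor M\lambda_{a,k}\rfloor$, and his report is valid. If all agents are honest, then $u_k\ge1$ for $k<K$, so $(K-1)\ln2\le D$. ∎

**Lemma 4 (Total credit).** *For all messages and all $\theta\in\mathbb R^d$,*
$$\sum_aQ_a(\theta)\le\eta\|\theta\|^2+5(\eta+M)D.$$

*Proof.* Let $F_k(\theta)=\|\theta\|^2+\sum_{j\le k}\sum_a\ell_{a,j}(\theta)$. By (3),
$$F_k(\theta)=F_k(p_k)+\|\theta-p_k\|^2_{V_k}.$$
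Apply this identity to $F_{k-1}$ at the point $p_k$, and then use Lemma 3:
$$\begin{aligned}F_k(p_k)-F_{k-1}(p_{k-1})&=\sum_a\ell_{a,k}(p_k)+\|p_k-p_{k-1}\|^2_{V_{k-1}}\\&\ge\sum_a\Big[\ell_{a,k}(p_k)+\tfrac13\|p_k-p_{k-1}\|^2_{A_{a,k}}\Big].\end{aligned}$$
Sum over $k$, noting that $F_0(p_0)=0$. The bracketed terms of (5), summed over $a$ and $k$, are then at most
$$F_K(p_K)-\big(F_K(\theta)-\|\theta\|^2\big)=\|\theta\|^2-\|\theta-p_K\|^2_{V_K}.$$
Since $\sum_aA_a\preceq V_K$, the negative term absorbs $\sum_a\|\theta-p_K\|^2_{A_a}$. Lemma 3 bounds the leverage terms by $5(\eta+M)D$. ∎

Now let $a$ be honest, with actions $x_t$, weights $w_t$, rewards $y_t$ and noise $\xi_t=y_t-\langle\theta^*,x_t\rangle$. For every $\theta$,
$$\ell_{a,k}(p_k)-\ell_{a,k}(\theta)=\sum_{t\in\text{epoch }k}w_t\big[(y_t-\langle p_k,x_t\rangle)^2-(y_t-\langle\theta,x_t\rangle)^2\big].\tag{7}$$
The other terms of (5) are nonnegative, so
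$$Q_a(\theta)\ge-\eta\sum_{t=1}^T(y_t-\langle\theta,x_t\rangle)^2.\tag{8}$$
At $\theta=\theta^*$, both (7) and $Q_a$ are therefore bounded below by integrable variables. Their expectations exist in $(-\infty,\infty]$ and may be computed by conditioning, with no moment assumption on the other agents' reports.

**Lemma 5 (Insurance).** *If $a$ is honest, then $\mathbb E R_a\le dT/\eta+\mathbb E Q_a(\theta^*)$ for every behaviour of the others.*

*Proof.* Let $\mathcal E_a=\sum_k\|\theta^*-p_{k-1}\|^2_{A_{a,k}}$.

*Regret.* A scouting step has regret at most $2$ and adds exactly $1/M$ to $\Lambda_a$. Whether a step is a scouting step, and which estimate is in force, are determined before the action is drawn. Applying Lemma 1 conditionally at each non-scouting step gives
$$\mathbb E R_a\le\frac{dT}\eta+\frac\eta4\mathbb E\mathcal E_a+2M\,\mathbb E\Lambda_a.\tag{9}$$

*Credit.* Fix $k\le T$, treating epochs after the last one as empty. Write
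$$B_{a,k}=A_{a,k}\theta^*+\zeta_{a,k},\qquad\zeta_{a,k}=\sum_{t\in\text{epoch }k}w_t\xi_tx_t.$$
Expanding (4) gives
$$\ell_{a,k}(p_k)-\ell_{a,k}(\theta^*)=\|p_k-\theta^*\|^2_{A_{a,k}}-2\langle\zeta_{a,k},p_k-\theta^*\rangle.\tag{10}$$

Let $\mathcal G$ be generated by the history before epoch $k$, the length of the epoch, the actions and weights of $a$ in it, and the other agents' reports at its end. None of these uses the rewards of $a$ in epoch $k$, so those rewards may be drawn last. Given $\mathcal G$, their noises are independent and centred, with variance at most $1$. Since $w_t^2\le w_t$,
$$\mathbb E[\zeta_{a,k}\mid\mathcal G]=0,\qquad\operatorname{Cov}(\zeta_{a,k}\mid\mathcal G)\preceq A_{a,k}.$$
Both $V_k$ and $p_k-V_k^{-1}\zeta_{a,k}$ are $\mathcal G$-measurable. Hence
$$\mathbb E\big[\langle\zeta_{a,k},p_k-\theta^*\rangle\mid\mathcal G\big]=\operatorname{tr}\big(V_k^{-1}\operatorname{Cov}(\zeta_{a,k}\mid\mathcal G)\big)\le\lambda_{a,k}.\tag{11}$$

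Every seminorm satisfies $\|u+v\|^2\le4\|u\|^2+\frac43\|v\|^2$. Thus
$$\|p_k-\theta^*\|^2_{A_{a,k}}+\tfrac13\|p_k-p_{k-1}\|^2_{A_{a,k}}\ge\tfrac14\|p_{k-1}-\theta^*\|^2_{A_{a,k}}.\tag{12}$$
Insert (10)–(12) into (5), and drop the nonnegative term $\eta\|\theta^*-p_K\|^2_{A_a}$. This yields
$$\mathbb E Q_a(\theta^*)\ge\frac\eta4\mathbb E\mathcal E_a-2\eta\,\mathbb E\Lambda_a+2(\eta+M)\mathbb E\Lambda_a=\frac\eta4\mathbb E\mathcal E_a+2M\,\mathbb E\Lambda_a.$$
Comparing with (9) proves the lemma. ∎

*Proof of Theorem 1.* Budget balance is immediate from (6), and the communication bound follows from Lemma 3.

Let $a$ be honest. Lemma 4 and (8) give
$$P_a\le\eta\sum_t(y_t-\langle\tilde\theta,x_t\rangle)^2+\frac{\eta\|\tilde\theta\|^2+5(\eta+M)D}{M}.\tag{13}$$
The right side is integrable, so $\mathbb E[\max(P_a,0)]<\infty$.

Condition on everything before the audit. Each $Q_b$ is then a fixed affine function, and $\tilde\theta$ has mean $\theta^*$. By Lemma 4,
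$$\mathbb E P_a=\mathbb E\Big[\frac1M\sum_bQ_b(\theta^*)-Q_a(\theta^*)\Big]\le\frac{\eta(1+5D)}M+5D-\mathbb E Q_a(\theta^*).$$
Lemma 5 now gives $\mathbb E[R_a+P_a]\le G(\eta)$. ∎

## C Proof of Theorem 2

*Part 1.* Suppose agent $a$ switches to InsHon while the others keep their strategies. By Theorem 1, applied conditionally on the instance, his expected cost is at most $G^*$. His equilibrium cost is therefore at most $G^*+\varepsilon$.

In particular, every penalty has an integrable positive part. The penalties sum to zero, so they are all integrable. Hence
$$\sum_a\mathbb E R_a=\sum_a\mathbb E[R_a+P_a]\le M(G^*+\varepsilon).$$

*Part 2.* The same deviation has worst-case cost at most $G^*$. Each equilibrium cost is thus at most $G^*+\varepsilon$ on every instance, and we sum as before.

*Part 3.* A coalition can have each member follow InsHon separately. Its average equilibrium cost is therefore at most $G^*+\varepsilon$. Multiply by the size of the coalition and sum over coalitions.

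*Part 4.* Regrets are nonnegative, so InsHon keeps the modified cost at most $G^*$ in expectation. The modified costs sum to at least $(1-\gamma)\sum_bR_b$. ∎

## D Proof of Theorem 3

**Proof outline.** We derive one inequality, (15), from safety and budget balance. Parts 1, 3 and 4 bound its right side in different ways.

**Tapes.** An honest agent's rewards can be generated as $y_{a,t}=x_{a,t}Z_{a,t}$, where the *tape* $Z_a$ has $T$ independent $\mathcal N(\theta^*,1)$ entries. Likewise, the audit can be generated from a tape $Y$ of $n$ such entries. If the $j$-th audit action is $u\in[-1,1]$, it returns $uY_j$ plus independent $\mathcal N(0,1-u^2)$ noise.

Suppose every agent runs the prescribed protocol on some tape, real or simulated. The penalties are then fixed functions of $(Z_1,\dots,Z_M,Y)$ and of independent random seeds, which we leave implicit. Let $N_a$ count the steps at which the run of agent $a$ selects $+1$. It does not depend on $Y$.

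Fix $\Delta\in(0,1]$ and define
$$\mu_\pm=\mathcal N(\pm\Delta,1)^{\otimes T},\quad\nu_\pm=\mathcal N(\pm\Delta,1)^{\otimes n},\quad\mu=\tfrac12(\mu_++\mu_-),\quad\nu=\tfrac12(\nu_++\nu_-).$$
Write $\bar{\mathbb E}$ for expectation under $\mu^{\otimes M}\otimes\nu$, and put
$$f_a=\tanh\Big(\Delta\sum_tZ_{a,t}\Big),\qquad h=\tanh\Big(\Delta\sum_jY_j\Big).$$
Then $d\mu_\pm/d\mu=1\pm f_a$ and $d\nu_\pm/d\nu=1\pm h$. In particular, $\bar{\mathbb E}f_a=\bar{\mathbb E}h=0$.

Let $s=T\Delta^2$ and let $g$ be standard normal. Since $\tanh$ is odd and $1$-Lipschitz,
$$\bar{\mathbb E}f_a^2=\mathbb E_{\mu_+}f_a=\mathbb E\tanh(s+\sqrt s\,g)\le T\Delta^2.$$
In the same way, $\bar{\mathbb E}h^2\le n\Delta^2$.

**Two instances.** Fix an honest agent $a$, and let $\theta^*=\pm\Delta$. Every other agent independently picks a uniformly random sign and runs the protocol on a simulated tape with mean $\Delta$ times that sign. The joint law of the tapes has density $(1\pm f_a)(1\pm h)$ with respect to $\mu^{\otimes M}\otimes\nu$.

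The regret of $a$ is $2\Delta(T-N_a)$ under $+\Delta$ and $2\Delta N_a$ under $-\Delta$. Its expectation, averaged over the two instances, is
$$\Delta\,\bar{\mathbb E}\big[T+f_a(T-2N_a)\big]\ge\Delta T\big(1-\Delta\sqrt T\big).\tag{14}$$
The average of his two expected penalties is $\bar{\mathbb E}[P_a(1+f_ah)]$.

Assume $G$-safety and take $\Delta=4G/T$. Then $\Delta\sqrt T\le1/2$, so (14) is at least $2G$. It follows that $\bar{\mathbb E}[P_a(1+f_ah)]\le-G$ for every $a$. If the penalties are integrable under $\bar{\mathbb E}$, averaging over $a$ and using budget balance gives
$$G\le\frac1M\sum_a\big|\bar{\mathbb E}[P_af_ah]\big|.\tag{15}$$

*Part 1.* If $n=0$, then $h=0$, and $\bar{\mathbb E}$ is the average of the two instances considered for any one agent. Safety makes the positive part of every penalty integrable, and budget balance then makes every penalty integrable. So (15) gives $G\le0$, a contradiction.

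*Part 2.* Consider the finite game in which agents choose only their messages and have costs $P_a$. Since $n=0$, this game does not involve $\theta^*$. Take a mixed Nash equilibrium. Let each agent send messages according to it, independently of his rewards, while playing a Bayes-optimal single-agent bandit policy.

A deviator's tape and seed are independent of the others' message strategies and of the principal's seed. His messages therefore follow a mixed strategy of the message game, so he cannot lower his expected penalty. He could simulate all incoming messages himself, so he cannot lower his Bayesian regret either. The profile is thus an equilibrium. Inequality (14) also applies to a lone learner, and at $\Delta=1/(2\sqrt T)$ it gives regret at least $\sqrt T/4$.

*Part 3.* Under $\bar{\mathbb E}$, the variables $f_a$ and $h$ are independent. By (15),
$$G\le L\sqrt{Tn}\,\Delta^2=16L\sqrt n\,G^2/T^{3/2},$$
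which rearranges to the claim.

*Part 4.* We may assume that the stake $\sigma$ at $\theta^*=0$ is finite. Let $\mathbb E_0$ refer to honest play at $\theta^*=0$, and let $\rho$ be the density of $\mu^{\otimes M}\otimes\nu$ with respect to that law. The factor of $\rho$ belonging to agent $a$ is
$$\rho_a=e^{-s/2}\cosh\Big(\Delta\sum_tZ_{a,t}\Big).$$
Gaussian integration gives $\mathbb E_0\rho_a^2=\cosh s$ and $\mathbb E_0(\rho_af_a)^2=\sinh s$. The audit factor satisfies the same identities with $n\Delta^2$ in place of $s$. Thus $\rho$ is square-integrable, the penalties are integrable under $\bar{\mathbb E}$, and (15) applies.

Here $n\Delta^2\le s\le1/(4\sqrt M)$. Using $\sinh x\le1.011x$ on $[0,1/4]$ and $\cosh s\le e^{s^2/2}$, we get
$$\mathbb E_0(\rho f_ah)^2=\sinh(s)\sinh(n\Delta^2)(\cosh s)^{M-1}\le1.06\,Tn\Delta^4.$$
Cauchy–Schwarz in (15) yields $G\le1.03\,\sigma\sqrt{Tn}\,\Delta^2\le17\sigma\sqrt n\,G^2/T^{3/2}$. ∎

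## E Proof of Theorem 4

All agents are honest. Put $\beta=\max_{0\le k\le K}\|p_k-\theta^*\|_{V_k}$. Order the pulls by step and then by agent, and apply Lemma 2 to the features $\sqrt w\,x$ and responses $\sqrt w\,y$. With probability at least $1-\delta$, we have $\beta\le1+\sqrt{D+2\ln(1/\delta)}$. Integrating the tail gives $\mathbb E\beta^4=O((1+D)^2)$.

Centring does not increase a sum of squares, so $\sum_aP_a^2\le\sum_aQ_a(\tilde\theta)^2$. Decompose
$$Q_a(\tilde\theta)=\eta U_a+2\eta\Lambda_a+2M\Lambda_a+\langle g_a,\tilde\theta-\theta^*\rangle,$$
where $\eta U_a=Q_a(\theta^*)-2(\eta+M)\Lambda_a$, and $g_a=2\eta(B_a-A_ap_K)$ is the gradient of $Q_a$. We bound each term in the norm $\big(\frac1M\sum_a\mathbb E(\cdot)^2\big)^{1/2}$.

**The term $U_a$.** We have $A_{a,k}\preceq V_k$, $A_{a,k}\preceq3V_{k-1}$ and $A_a\preceq V_K$. Therefore:

- $\|p_k-\theta^*\|^2_{A_{a,k}}\le\beta^2$ and $\|p_K-\theta^*\|^2_{A_a}\le\beta^2$;
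- $\frac13\|p_k-p_{k-1}\|^2_{A_{a,k}}\le4\beta^2$;
- $2|\langle\zeta_{a,k},p_k-\theta^*\rangle|\le\beta^2+\|\zeta_{a,k}\|^2_{V_k^{-1}}$.

By (10), it follows that
$$|U_a|\le7K\beta^2+\sum_k\|\zeta_{a,k}\|^2_{V_k^{-1}}.$$
Given the $\sigma$-field $\mathcal G$ of Lemma 5, the vector $V_k^{-1/2}\zeta_{a,k}$ is centred Gaussian, and its covariance has trace at most $\lambda_{a,k}\le3$. Its norm thus has fourth moment at most $27$. Since $K\le1+1.5D$ always, $(\mathbb E U_a^2)^{1/2}=O((1+D)^2)$.

**The leverage terms.** Lemma 3 gives $2\eta\Lambda_a\le5\eta D$. An honest agent has $M\Lambda_a\le T$, so
$$\frac1M\sum_a(M\Lambda_a)^2\le T\sum_a\Lambda_a\le2.5TD.$$

**The audit term.** We have $B_a-A_ap_K=\sum_k\zeta_{a,k}-A_a(p_K-\theta^*)$. The first vector is a sum of $T$ martingale differences and has mean square norm at most $T$. The second has squared norm at most $T\beta^2$. Hence $\mathbb E\|g_a\|^2=O(\eta^2T(1+D))$.

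For a fixed vector $g$ and one pull,
$$\mathbb E\langle g,d\,y\,e_i\rangle^2=d\sum_ig_i^2\big(1+(\theta_i^*)^2\big)\le2d\|g\|^2.$$
The $n$ pulls are independent of one another and of $g_a$. So the audit term has second moment $O(\eta^2dT(1+D)/n)$. The triangle inequality completes the proof. ∎

## F Extensions

### F.1 General reward classes

Suppose agents take turns, with $T$ turns each. At each turn the acting agent has a private set of at most $N$ actions, where an action may include a context. Rewards lie in $[0,1]$, and their mean function $f^*$ belongs to a known class $\mathcal F$.

The principal can audit any reported action. She also has an online regression algorithm with predictions in $[0,1]$, whose square-loss regret against $\mathcal F$ is at most $\mathrm{Reg}>0$ on every sequence of length $MT$.

**Proposition 1.** *With two audit pulls, there is a budget-balanced pair that is $\sqrt{NT\,\mathrm{Reg}/M}$-safe.*

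*Proof.* At turn $j$, the principal publishes the algorithm's predictor $\hat f_j$. The agent reports an action $z_j$ and a reward $y_j\in[0,1]$, and she passes them to the algorithm. A missing report is replaced by a fixed default.

An honest agent identifies his available actions with basis vectors, and samples from (2) with $p$ equal to the vector of predictions. By Lemma 1, his expected regret at that turn is at most $N/\eta+\frac\eta4\mathbb E(\hat f_j(z_j)-f^*(z_j))^2$.

After play, the principal draws $J\in[MT]$ uniformly and pulls $z_J$ twice, obtaining $y'$ and $y''$. Turn $j$ earns the credit
$$\tfrac\eta4\Big[(\hat f_j(z_j)-y_j)^2-MT\,\mathbf 1\{J=j\}(y'-y_j)(y''-y_j)\Big].$$
Its mean over the audit is $\frac\eta4[(\hat f_j(z_j)-y_j)^2-(f^*(z_j)-y_j)^2]$. These means sum to at most $\eta\,\mathrm{Reg}/4$. At an honest turn, the expected credit is $\frac\eta4\mathbb E(\hat f_j(z_j)-f^*(z_j))^2$.

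Share the total credit equally, as in (6). An honest agent's expected cost is then at most $NT/\eta+\eta\,\mathrm{Reg}/(4M)$. Optimizing $\eta$ gives the claim. ∎

### F.2 Honesty as an exact equilibrium

The next result combines the audit with the martingale transfers of Csóka (2006) and Csóka et al. (2024). It gives exact incentives, but it needs more public knowledge and provides no polynomial bound on the stake.

**Proposition 2.** *Suppose the action sets are public and finite, the noise is $\mathcal N(0,1)$, and $\theta^*$ lies in a known finite set $\Theta$. Let a deterministic centralized algorithm have expected social regret $S(\theta)$. Then some budget-balanced mechanism with one audit pull gives every honest agent expected cost exactly $S(\theta^*)/M$, whatever the others do.*

*If the algorithm is Bayes-optimal for a common prior and agents have no side information, then no coalition can lower its total expected cost by deviating from honest play. Moreover, every Bayes–Nash equilibrium has exactly the optimal Bayesian social regret.*

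*Proof.* At each step, the principal recommends the algorithm's actions and collects sealed reward reports, replacing missing ones by $0$. Honesty means following the recommendation and reporting the reward. Number the reports $j=1,\dots,MT$, by step and then by agent.

Let $r_j(\theta)$ be the regret of the $j$-th recommendation under $\theta$. Let $W_j(\theta)$ be the expectation of $\sum_ir_i(\theta)$ when the first $j$ rewards are as reported and the rest are drawn under $\theta$. Define
$$c_a(\theta)=\frac{S(\theta)}M+\sum_{j\text{ reported by }a}\big[W_j(\theta)-W_{j-1}(\theta)-r_j(\theta)\big].$$
Since $W_0=S$ and $W_{MT}=\sum_jr_j$, we have $\sum_ac_a(\theta)=0$.

If $a$ is honest, each of his reports has the correct law given the earlier reports. His increments of $W_j(\theta^*)$ therefore have mean zero, and $\mathbb E[R_a+c_a(\theta^*)]=S(\theta^*)/M$.

Choose a unit vector $u$ for which the numbers $\langle u,\theta\rangle$, $\theta\in\Theta$, are distinct. The corresponding Gaussian densities are linearly independent. Inverting their Gram matrix gives bounded functions $\varphi_\theta$ with $\mathbb E_{\theta'}\varphi_\theta(y)=\mathbf 1\{\theta=\theta'\}$, where $y$ is the reward of $u$. The principal pulls $u$ and sets
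$$P_a=\sum_{\theta\in\Theta}\varphi_\theta(y)c_a(\theta).$$
These penalties sum to zero, and $P_a$ has conditional mean $c_a(\theta^*)$. This proves the first claim.

Let $\bar S$ be the optimal Bayesian social regret. Any strategy profile can be simulated centrally, so its total expected cost is at least $\bar S$. If a coalition of $m$ agents deviates, the others still bear exactly $(M-m)\bar S/M$. The coalition therefore bears at least $m\bar S/M$, which is its cost under honesty. Finally, in any equilibrium each agent's expected cost is at most $\bar S/M$, so the social regret equals $\bar S$. ∎

## G Limitations

**Limitations of Results.** Safety concerns expected regret plus penalty. It does not bound an honest agent's regret alone, and it is not an ex post guarantee. With one audit pull, the stake at the optimal rate is $\tilde O(T\sqrt M)$ for fixed $d$. This is far larger than the regret, so risk neutrality matters; Theorem 3 shows that large stakes cannot be avoided.

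Under AudPen, InsHon is a safe strategy, but we do not claim that it is a best response. Against dishonest opponents, (13) bounds an honest agent's liability, but we do not show that this bound is optimal. We have also not optimized the dependence of the stake on $d$.

**Limitations of Setting.** Penalties must be enforceable, including those levied on dishonest agents. The audit must be trusted and unpredictable. Action sets may differ arbitrarily across agents but may not adapt to rewards. Finally, the total credit is shared equally, so an agent with unusually easy action sets might do better by not joining.
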